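\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Rates in Semiparametric Mendelian Randomization:\\ Four Generic Additive Variants for Estimation, Six for Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control function methods for nonlinear Mendelian randomization (MR) can be run with a single genetic variant. We ask how many variants are needed when neither the causal function nor the control function is specified. We consider a continuous outcome, a causal function of integer Sobolev smoothness $s\ge2$, a control function of smoothness two, and a linear first stage whose error is independent of the instruments and has a positive density with light enough tails. For every bounded instrument, whether discrete or continuous, strong or weak, we determine up to constants the minimax rates for estimating the causal function on an interval and for testing that it is constant. Both rates are explicit in the characteristic function of the genetic score. They are attained by spline procedures that do not know the distribution of that score. Linear direct effects of the instruments on the outcome cost only the linear part of the causal function. When the instruments are additive variants with fixed effect sizes, the rates have sharp thresholds. The estimation rate of an unconfounded study is attained for almost all effect sizes with four or more variants, and for none with three or fewer. The testing rate of an unconfounded study is attained for almost all effect sizes with six or more variants, and for none with five or fewer.
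\end{abstract}

\section{Introduction}
Mendelian randomization (MR) uses genetic variants as instrumental variables (IVs) to separate the effect of an exposure from that of unmeasured confounders \cite{DSE}. Many applications concern the shape of this effect. Available tools include stratified analyses \cite{SB} and parametric control function methods \cite{GS,SSK}, which adjust the outcome regression for a function of the first-stage residual.

Wang, Huang and Jia \cite{WHJ} developed the control function approach into a semiparametric method, spMR, in which the causal function is fitted by splines. They observed that the approach places no condition on the number of IVs, handled horizontal pleiotropy by adding the IV to the second stage, and suggested fitting the control function by splines as well. Their consistency theorems concern fixed finite bases.

Once both functions are unknown, the discreteness of genotypes matters. If a single variant raises the exposure by $\beta$ per allele, any function of period $\beta$ can be moved from the control function to the causal function without changing the data. Variants with incommensurable effects remove this ambiguity, but some waves still have approximately all of the effect sizes as periods. This raises a question: \emph{how many variants does nonlinear MR need to be as accurate, in rate, as a study without confounding?}

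To our knowledge, earlier work does not answer it. Newey, Powell and Vella \cite{NPV} obtained convergence rates for the nonparametric control function model under conditions that require continuous variation in the first stage, and Han \cite{Han} studied its behavior under weak instruments. For discrete instruments, the closest results concern identification \cite{DF,Tor,NS}. In particular, D'Haultf{\oe}uille and F\'evrier \cite{DF} recognized the periodic obstruction and showed that a third instrument value can remove it. Minimax theory for nonparametric IV regression \cite{CR}, including recent work on weak instruments \cite{Weak}, treats a different model defined by a conditional moment restriction. The idea that Diophantine approximation can govern a statistical rate comes from boxcar deconvolution, studied by Johnstone and Raimondo \cite{JR} and, with several channels, by De Canditiis and Pensky \cite{DP}.

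Our study has two parts. In the first, we find the minimax rates of estimation and testing for every bounded instrument, under a linear first stage and the smoothness and error assumptions of Section \ref{sec:model} (Theorems \ref{thm:est} and \ref{thm:test}). The constants are uniform over the distribution and strength of the instrument, and the results allow linear direct effects on the outcome. The upper bounds are attained by a lightly penalized spMR fit followed by a smoothing step.

In the second part, we evaluate these rates for additive genetic variants (Theorems \ref{thm:var} and \ref{thm:weak}). If the variants are the only exogenous variables and their effect sizes are fixed and generic, four are necessary and sufficient for the unconfounded estimation rate, and six for the unconfounded testing rate. Table \ref{tab} gives the best possible rates with fewer. All proofs are in the Supplementary Note.

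\section{Methods}
\subsection{Model setting}\label{sec:model}
We observe $n\ge2$ independent copies of $(Z,X,Y)$, where $Z\in\R^m$ holds the IVs, $X$ is the exposure and $Y$ is the outcome. The model is
\begin{align}
X&=S+\delta,\qquad S=\beta_0+\beta^TZ,\label{eq:X}\\
Y&=f(X)+\gamma^TZ+h(\delta)+e.\label{eq:Y}
\end{align}
We call $S$ the genetic score, $f$ the causal function and $h$ the control function. The vector $\gamma$ represents horizontal pleiotropy. The structural equations of \cite{WHJ}, without covariates, take this form whenever their two error terms $(\delta_1,\delta_2)$ are independent of $Z$: up to intercepts, $\delta=\delta_1$ and $h(u)=E(\delta_2\mid\delta_1=u)$.

Fix an integer $s\ge2$ and a constant $K\ge1$. Write $H^s$ for the Sobolev space of functions with $s$ square-integrable derivatives. We assume:
\begin{enumerate}
\item[(A1)] $|Z|\le K$ and $|S|\le1$. The error $\delta$ is independent of $Z$, has mean zero, and has a continuous positive density $p$ with $p(u)\le K(1+|u|)^{-10}$.
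\item[(A2)] $E(e\mid Z,\delta)=0$ and $E(e^2\mid Z,\delta)\le K$.
\item[(A3)] $\|f\|_{H^s[-100,100]}\le K$, $\|h\|_{H^2[-101,101]}\le K$ and $|\gamma|\le K$.
\end{enumerate}
We study $f$ on $I=[-1,1]$. A choice of units places any bounded score and any bounded range of interest inside $I$. The number 100 is only a convenient margin.

We treat two models together. In model $r=0$ the IVs are valid, so $\gamma=0$. In model $r=1$, $\gamma$ is unknown. Let $\Pi$ be the $L^2(I)$ projection onto polynomials of degree at most $r$, and put
\[
|g|_r=\|g-\Pi g\|_{L^2(I)}.
\]
Thus $f$ is assessed up to a constant with valid IVs, and up to an affine function under pleiotropy.

By the \emph{design} we mean the law of $Z$ together with $(\beta_0,\beta)$. For a given design and density $p$, let $\mathcal P_r$ be the set of distributions in model $r$ that satisfy (A2) and (A3). Unless stated otherwise, positive constants $c,C$ depend only on $s,m,K,p$. In particular, they do not depend on $n$ or on the design.

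\subsection{Instrument strength at each frequency}
Linear MR measures instrument strength by $\Var(S)$. For nonlinear MR we use
\[
w(t)=1-|Ee^{itS}|^2,\qquad \lambda_k=\min_{k\le t\le k+1}w(t),\quad k=1,2,\ldots
\]
Here $w(t)$ is the variance of the wave $e^{itX}$ given $\delta$. It is close to $t^2\Var(S)$ for small $t$, but may return to zero later. For $j=1,2$ and integers $T\ge1$, define
\begin{equation}\label{eq:rho}
H_j(T)=\Big(\sum_{1\le k<T}\lambda_k^{-j}\Big)^{1/j},\qquad
\rho_j=\inf_{T\ge1}\Big\{T^{-2s}+\frac{H_j(T)}n\Big\},
\end{equation}
with $1/0=\infty$ and $H_j(1)=0$.

\subsection{Estimation}
In the first stage, we regress $X$ on an intercept and $Z$ by least squares and keep the residuals $\hat\delta_i$.

In the second stage, we fit both functions. Let $\mathcal H=H^s[-100,100]\times H^2(\R)\times\R^m$, with elements $v=(v_f,v_h,v_\gamma)$ and the product Hilbert norm. The last factor is omitted when $r=0$. Define $\hat x_i\in\mathcal H$ by
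\[
\ip{\hat x_i}{v}=\mathbf 1\{|X_i|\le100\}\,\{v_f(X_i)+v_h(\hat\delta_i)+v_\gamma^TZ_i\}.
\]
The minimizer of $\sum_i(Y_i-\ip{\hat x_i}{v})^2+\|v\|^2$ is the spline fit
\[
\hat v=\hat M^{-1}\sum_iY_i\hat x_i,\qquad \hat M=\Id+\sum_i\hat x_i\otimes\hat x_i .
\]
The penalty has weight one for every $n$, so this fit is deliberately undersmoothed.

In the third stage, we remove high frequencies. Fix a real, even Schwartz function $\kappa$ whose Fourier transform takes values in $[0,1]$, equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Let $\kappa_T(x)=T\kappa(Tx)$. Define $L_T:\mathcal H\to L^2(I)$ by $L_1=0$ and
\[
L_Tv=(\Id-\Pi)\big[\kappa_T*\{(v_f-\Pi v_f)\mathbf 1_{[-100,100]}\}\big],\qquad T=2,4,8,\ldots,
\]
where $\Pi v_f$ is extended as a polynomial. Put
\[
\hat f_T=L_T\hat v,\qquad \hat V_T=L_T\hat M^{-1}L_T^*.
\]
The operator $\hat V_T$ plays the role of the Bayesian variance used in \cite{WHJ}. Our estimator is $\hat f=\hat f_{\hat T}$, where $\hat T$ minimizes $T^{-2s}+\tr\hat V_T$ over the powers of two in $[1,n]$.

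\begin{theorem}\label{thm:est}
For $r\in\{0,1\}$ and every design satisfying (A1),
\[
c\rho_1\le\inf_{\tilde f}\sup_{\mathcal P_r}E|\tilde f-f|_r^2\le\sup_{\mathcal P_r}E|\hat f-f|_r^2\le C\rho_1 .
\]
The infimum is over all estimators, including those that know the design and $p$.
\end{theorem}

\begin{remark}
The numbers $\lambda_k$ can be very sensitive to $\beta$. The estimator does not use them, and it attains the rate available to an analyst who knows $\beta$ exactly.
\end{remark}

\subsection{Causal inference}
The null hypothesis $H_0$ states that $f$ is a polynomial of degree at most $r$. This means no causal effect when $r=0$, and no nonlinear causal effect when $r=1$.

We take two disjoint subsamples of size $\lfloor n/2\rfloor$ and compute $\hat f_T^{(a)}$ and $\hat V_T^{(a)}$ from subsample $a=1,2$. Call a power of two $T\in[2,n]$ \emph{admissible} if
\[
\sum_{T'=2,4,\ldots,T}(T')^{4s}\,\tr\big(\hat V_{T'}^{(1)}\hat V_{T'}^{(2)}\big)\le C_1 .
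\]
We reject $H_0$ if $\ip{\hat f_T^{(1)}}{\hat f_T^{(2)}}>C_2T^{-2s}$ for some admissible $T$.

\begin{theorem}\label{thm:test}
Let $0<\alpha<1/2$. There are constants $C_1,C_2,c,C$, depending only on $\alpha,s,m,K,p$, such that the following hold for $r\in\{0,1\}$ and every design satisfying (A1).
\begin{enumerate}
\item[(i)] Over $\mathcal P_r$, the test has type I error at most $\alpha$, and power at least $1-\alpha$ whenever $|f|_r^2\ge C\rho_2$.
\item[(ii)] No test has type I error at most $\alpha$ over $\mathcal P_r$ and power at least $1-\alpha$ at all members with $|f|_r^2\ge c\rho_2$, even if the design and $p$ are known.
\end{enumerate}
\end{theorem}

\begin{remark}
The expressions \eqref{eq:rho} are familiar from Gaussian sequence models with variances $1/(n\lambda_k)$ \cite{Pin,LLM}. Model \eqref{eq:X}--\eqref{eq:Y} is not periodic and is not diagonal in a Fourier basis. The main step of the proof extends a function periodically, with a period drawn from a random walk of score differences (Lemma \ref{lem:per}). This makes the bounds uniform over instruments.
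\end{remark}

\subsection{Horizontal pleiotropy}
When $\gamma$ is unknown, replacing $f(x)$, $\gamma$ and $h(u)$ by $f(x)+bx$, $\gamma-b\beta$ and $h(u)-bu-b\beta_0$ leaves \eqref{eq:Y} unchanged. The slope of $f$ is therefore lost. Since $\rho_1$ and $\rho_2$ do not depend on $r$, the rest of $f$ can be estimated and tested at the same rates as with valid IVs, even if every IV has a direct effect.

\subsection{The number of variants}
Now suppose that $Z\in\{0,1,2\}^m$, and that the zero vector and each of the $m$ unit vectors have positive probability. The variants may be correlated. Assume $\beta\ne0$, and label the variants so that $\tau=|\beta_1|=\max_i|\beta_i|$. Put
\[
\eta=(\beta_2,\ldots,\beta_m)/\beta_1\in[-1,1]^{m-1},\qquad \zeta_l=\max_i\dist(l\eta_i,\mathbb Z),
\]
with $\zeta_l=0$ if $m=1$. For $m\ge2$, the vector $\eta$ is \emph{badly approximable} if $\inf_{l\ge1}l^{1/(m-1)}\zeta_l>0$. This holds whenever $1,\eta_1,\ldots,\eta_{m-1}$ form a basis of a real number field \cite[Chapter II]{Sch}, for example when $\eta_i=2^{-i/m}$.

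The rates without confounding are $n^{-2s/(2s+1)}$ for squared estimation error \cite{Sto} and $n^{-4s/(4s+1)}$ for the smallest detectable squared norm \cite{IS}.

\begin{table}[ht]
\centering
\begin{tabular}{ccc}
\toprule
Variants $m$&Estimation, $\rho_1$&Testing, $\rho_2$\\
\midrule
1&$1$&$1$\\
2&$n^{-s/(s+1)}$&$n^{-s/(s+1)}$\\
3&$(\log n/n)^{2s/(2s+1)}$&$n^{-2s/(2s+1)}$\\
4&$n^{-2s/(2s+1)}$&$n^{-3s/(3s+1)}$\\
5&$n^{-2s/(2s+1)}$&$(\sqrt{\log n}/n)^{4s/(4s+1)}$\\
$\ge6$&$n^{-2s/(2s+1)}$&$n^{-4s/(4s+1)}$\\
\bottomrule
\end{tabular}
\caption{The best possible rates with $m$ additive variants of fixed effect sizes.}\label{tab}
\end{table}

\begin{theorem}\label{thm:var}
Fix a design of this kind satisfying (A1), and let $n\to\infty$. Constants may depend on the design.
\begin{enumerate}
\item[(i)] For every $\beta\neq0$, $\rho_1$ and $\rho_2$ are at least of the orders in Table \ref{tab}.
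\item[(ii)] These orders are attained if $m=1$ or $\eta$ is badly approximable. For Lebesgue almost every $\eta$, they are attained up to a power of $\log n$.
\item[(iii)] For almost every $\eta$, $\rho_1\asymp n^{-2s/(2s+1)}$ if $m\ge4$, and $\rho_2\asymp n^{-4s/(4s+1)}$ if $m\ge6$.
\end{enumerate}
\end{theorem}

\begin{remark}
The first variant carries no information at the frequencies $2\pi l/\tau$. The others supply information of order $\zeta_l^2$ there. Estimation depends on the average of $\zeta_l^{-2}$, and testing on the average of $\zeta_l^{-4}$. The thresholds reflect the fact that $|y|^{-2}$ is locally integrable in $\R^{m-1}$ exactly when $m\ge4$, and $|y|^{-4}$ exactly when $m\ge6$.
\end{remark}

\begin{remark}
Indicator coding of a categorical IV also meets the conditions on $Z$. An IV with generic first-stage means therefore needs five values for the unconfounded estimation rate and seven for the unconfounded testing rate.
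\end{remark}

Genetic effects are usually small, so we also give the dependence on their size.

\begin{theorem}\label{thm:weak}
Fix the law of $Z$ and the ratios $\eta$. The following hold for $j=1,2$, uniformly in $n$ and in all $\tau>0$ allowed by (A1).
\begin{enumerate}
\item[(i)] If $n\tau^{2s+2}\le1$, then $\rho_j\asymp\min\{1,(n\tau^2)^{-1}\}$ for every $m$ and $\eta$.
\item[(ii)] If $m=1$, then $\rho_j\asymp\min\{1,(n\tau^2)^{-1}+\tau^{2s}\}$.
\item[(iii)] If $m\ge2j+2$, then $\rho_j\asymp\min\{1,(n\tau^2)^{-1}+n^{-2sj/(2sj+1)}\}$ for almost every $\eta$.
\end{enumerate}
\end{theorem}

\begin{remark}
By (ii), a single variant can be too strong: its best effect size is of order $n^{-1/(2s+2)}$. The rate in (iii) cannot be improved by any bounded score with variance of order $\tau^2$, because $\lambda_1\le\Var(S)$ and $\lambda_k\le1$ always hold.
\end{remark}

\section{Discussion}
Consistency, optimal estimation and optimal testing make different demands on the instruments. With fixed generic effect sizes, they require two, four and six additive variants, respectively. The two-variant estimation rate is the counterpart of the boxcar rate in \cite{JR}. The count alone is not enough: if all effect sizes are integer multiples of one number, some $\lambda_k$ vanishes, and no estimator is uniformly consistent however many variants there are.

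Theorem \ref{thm:weak} shows when the thresholds matter. Until $n$ reaches the order $\tau^{-2s-2}$, the whole curve can be estimated at the rate of a linear IV slope, and one variant is enough. In that range, our results support the use of a single IV in \cite{WHJ}. Beyond it, a single variant gains at most a constant factor from more data.

The thresholds assume that the variants are the only exogenous variables. Suppose instead that a bounded covariate has a density, is independent of $(Z,\delta)$, enters the first stage with a nonzero coefficient, and affects the conditional mean of the outcome directly only through finitely many known bounded functions. It can then be appended to $Z$, along with those functions, in model $r=1$. The Riemann--Lebesgue lemma gives $\inf_k\lambda_k>0$, so the unconfounded rates hold for the nonlinear part of $f$. Such a covariate is itself serving as an instrument, and its independence from the confounders needs the same scrutiny.

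This study has limitations. The first stage is exactly linear with an independent error, which excludes heterogeneous genetic effects. We do not cover binary outcomes, or variants that shift a confounder whose effect on the outcome is nonlinear. The procedures use the smoothness $s$. Their constants, including the critical values of the test, are not optimized, and we have not assessed them by simulation.

\section{Conclusion}
In the additive control function model with a linear first stage, the characteristic function of the genetic score determines the minimax rates of estimation and testing. Under our assumptions, and with fixed generic effect sizes, nonlinear MR matches the estimation rate of an unconfounded study from four variants onward, and its testing rate from six.

\appendix
\section{Supplementary Note: Proofs}
\subsection{Notation}
Let $T_j\ge1$ be the largest power of two with $H_j(T_j)\le nT_j^{-2s}$. Since $H_j(T)\ge1$ for $T\ge2$, we have $T_j\le n$. Considering $T\le2T_j$ and $T\ge2T_j$ separately in \eqref{eq:rho} gives
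\begin{equation}\label{eq:Tj}
(2T_j)^{-2s}\le\rho_j\le2T_j^{-2s}.
\end{equation}

Extend $h$ from $[-101,101]$ to $\tilde h\in H^2(\R)$, so that $v_0=(f,\tilde h,\gamma)$ has $\|v_0\|\le C$. Then
\begin{equation}\label{eq:bias}
\|L_Tv_0-(f-\Pi f)\|_{L^2(I)}\le CT^{-s}.
\end{equation}
To see this for $T\ge2$, use a smooth cutoff to split $(f-\Pi f)\mathbf 1_{[-100,100]}$ into a function bounded in $H^s(\R)$ and a bounded function vanishing on $[-2,2]$. Plancherel's identity handles the first part, and the rapid decay of $\kappa$ handles the second. The case $T=1$ is immediate.

Define $x_i$ like $\hat x_i$, with $\delta_i$ in place of $\hat\delta_i$. Sobolev embedding gives $\|x_i\|\le C$ and $\|x_i-\hat x_i\|\le C|\delta_i-\hat\delta_i|$. Put
\[
M_0=\Id+\sum_ix_i\otimes x_i,\qquad M=EM_0,\qquad V_T=L_TM^{-1}L_T^*,\qquad Q(v)=E\ip{x_1}{v}^2 .
\]
Thus $\ip{Mv}{v}=\|v\|^2+nQ(v)$. We write $\preceq$ for the order on self-adjoint operators, and $\|\cdot\|_{(1)}$ and $\|\cdot\|_{(2)}$ for the trace and Hilbert--Schmidt norms. Both norms are monotone on positive operators. For positive $A$ and $B$, $\tr(AB)$ is monotone in each factor.

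Let $\mathcal D$ be the $\sigma$-field generated by all $(Z_i,X_i)$, and let $\Lambda=1+\sum_i(\hat\delta_i-\delta_i)^2$. Given the $Z_i$, the quantity $\Lambda-1$ is a sum of at most $m+1$ terms $(\sum_ia_i\delta_i)^2$ with $\sum_i a_i^2=1$. The $\delta_i$ are independent and centered with bounded eighth moments, so $E\Lambda^4\le C$.

\subsection{The second-stage fit}
\begin{lemma}\label{lem:cond}
The error $\xi_T=\hat f_T-L_Tv_0$ satisfies $E(\xi_T\otimes\xi_T\mid\mathcal D)\preceq C\Lambda\hat V_T$.
\end{lemma}
\begin{proof}
Put $b_i=\tilde h(\delta_i)-\tilde h(\hat\delta_i)$, so that $\sum_i b_i^2\le C\Lambda$. When $|X_i|\le100$ we have $Y_i=\ip{\hat x_i}{v_0}+b_i+e_i$, and otherwise $\hat x_i=0$. For $\psi\in L^2(I)$ and $u=\hat M^{-1}L_T^*\psi$, it follows that
\[
\ip{\xi_T}{\psi}=-\ip{u}{v_0}+\sum_i(b_i+e_i)\ip{u}{\hat x_i},\qquad
\ip{\hat V_T\psi}{\psi}=\|u\|^2+\sum_i\ip{u}{\hat x_i}^2 .
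\]
Apply the Cauchy--Schwarz inequality to the terms in $v_0$ and $b_i$, and (A2) to the terms in $e_i$.
\end{proof}

The next lemma is in the spirit of the bounds in expectation for ridge regression in \cite{MR}.

\begin{lemma}\label{lem:pop}
$E(\Lambda\hat V_T)\preceq CV_T$.
\end{lemma}
\begin{proof}
The bound on $x_i-\hat x_i$ gives $M_0\preceq C\Lambda\hat M$, and hence $\hat M^{-1}\preceq C\Lambda M_0^{-1}$. Fix $\ell\in\mathcal H$ and let $a=\ip{M^{-1}\ell}{\ell}$. By the Cauchy--Schwarz inequality and $E\Lambda^4\le C$, it suffices to prove $E\ip{M_0^{-1}\ell}{\ell}^2\le Ca^2$.

Let $u=M^{-1}\ell$ and $y_i=\ip{u}{x_i}x_i-E(\ip{u}{x_i}x_i)$. Then $\ell=M_0u-\sum_iy_i$. As $M_0\succeq\Id$,
\[
\ip{M_0^{-1}\ell}{\ell}\le2\|u\|^2+2\sum_i\ip{u}{x_i}^2+2\Big\|\sum_iy_i\Big\|^2 .
\]
Since $a=\|u\|^2+nQ(u)$, the variables $\ip{u}{x_i}^2$ and $\|y_i\|^2$ are bounded by $Ca$ and have means at most $Ca/n$. The first two terms therefore have second moments at most $Ca^2$. So does the third, because $E\|\sum_i y_i\|^4\le nE\|y_1\|^4+3(nE\|y_1\|^2)^2$.
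\end{proof}

\subsection{Periodic extension}
\begin{lemma}\label{lem:per}
Suppose $\Var(S)>0$. There is a probability measure $\nu$ on $[5,40]$, depending only on the law of $S$, with the following property. For each $v\in\mathcal H$ there are a number $b$, with $|b|\le C\|v\|$ and $b=0$ if $r=0$, and $\omega$-periodic functions $G_\omega$ for $5\le\omega\le40$, such that
\[
G_\omega(x)=v_f(x)-bx\ \text{ on }[-2,2],\qquad \sup|G_\omega|\le C\|v\|,
\]
and whose Fourier coefficients $G_{\omega,l}=\omega^{-1}\int_0^\omega G_\omega(x)e^{-2\pi ilx/\omega}dx$ satisfy
\[
\int\sum_{l\in\mathbb Z}w(2\pi l/\omega)\,|G_{\omega,l}|^2\,\nu(d\omega)\le CQ(v).
\]
\end{lemma}
\begin{proof}
Let $(Z',S')$ be an independent copy of $(Z,S)$. Put $D=S-S'$ and $\sigma^2=ED^2$. Then $D$ is symmetric, $|D|\le2$, $0<\sigma^2\le2$ and $w(t)=E(1-\cos tD)$. Write $\Delta_ag(u)=g(u+a)-g(u)$ and $J=[-98,98]$.

\emph{Step 1: removing the control function and the pleiotropy.} Let $\Gamma=v_\gamma^T(Z-Z')$, with $\Gamma=0$ if $r=0$, and let $\mathcal E=\|\Delta_Dv_f+\Gamma\|_{L^2(J)}$. The density $p$ is bounded below on $[-99,99]$, so
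\[
Q(v)\ge c\int_{-99}^{99}\Var\{v_f(u+S)+v_\gamma^TZ\}\,du\ge\frac c2\,E\mathcal E^2 .
\]
We claim that for some $b$ as in the statement, $g(x)=v_f(x)-bx$ satisfies
\begin{equation}\label{eq:step1}
E\|\Delta_Dg\|_{L^2(J)}^2\le CQ(v).
\end{equation}
For $r=0$ this is already proved. For $r=1$, choose a realization $(D_0,\Gamma_0,\mathcal E_0)$ with $D_0\ne0$ and $\mathcal E_0^2/D_0^2\le E\mathcal E^2/\sigma^2$. Using an antiderivative of $v_f$, one sees that $\int_0^{D_0}\Delta_Dv_f(u+y)\,dy=\int_0^{D}\Delta_{D_0}v_f(u+y)\,dy$. Hence, for $0\le u\le1$,
\[
D_0\Gamma-D\Gamma_0=\int_0^{D_0}\{\Delta_Dv_f(u+y)+\Gamma\}\,dy-\int_0^{D}\{\Delta_{D_0}v_f(u+y)+\Gamma_0\}\,dy .
\]
Taking the $L^2[0,1]$ norm in $u$ gives $|D_0\Gamma-D\Gamma_0|\le|D_0|\mathcal E+|D|\mathcal E_0$. With $b=-\Gamma_0/D_0$ we obtain $E(\Gamma+bD)^2\le4E\mathcal E^2$, and \eqref{eq:step1} follows. Now replace $b$ by the minimizer of the left side of \eqref{eq:step1}, which is $E(D\int_J\Delta_Dv_f)/(196\sigma^2)$. Its absolute value is at most the Lipschitz constant of $v_f$, and so at most $C\|v\|$.

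\emph{Step 2: choosing the period.} Let $W_k=D_1+\cdots+D_k$ be a random walk whose steps are independent copies of $D$. Let $N=\lceil100/\sigma^2\rceil$, so that $100\le EW_N^2\le102$ and $EW_N^4\le3.04(EW_N^2)^2$. The Paley--Zygmund inequality gives $P(|W_N|\ge5)\ge0.18$. Kolmogorov's inequality gives $P(\max_{k\le N}|W_k|>40)\le0.07$. By symmetry, the event
\[
\Omega=\Big\{W_N\ge5,\ \max_{k\le N}|W_k|\le40\Big\}
\]
has probability at least $1/20$. Let $\nu$ be the law of $W_N$ given $\Omega$.

Let $U_0$ be uniform on $J$ and independent of the steps. Set $U_k=U_{k-1}+D_k$ if this point lies in $J$, and $U_k=U_{k-1}$ otherwise. This chain is stationary and reversible. The spectral theorem and the inequality $1-x^N\le N(1-x)$ on $[-1,1]$ give the Markov type inequality of Ball \cite{Ball},
\[
E\{g(U_N)-g(U_0)\}^2\le N\,E\{g(U_1)-g(U_0)\}^2 .
\]
By \eqref{eq:step1}, the right side is at most $CQ(v)/\sigma^2$. On $\Omega\cap\{|U_0|\le40\}$ no step is refused, so $U_N=U_0+W_N$. Therefore
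\begin{equation}\label{eq:step2}
\sigma^2\int\|\Delta_\omega g\|_{L^2[-40,40]}^2\,\nu(d\omega)\le CQ(v).
\end{equation}

\emph{Step 3: the extension.} Let $\chi$ equal one on $[-2,\omega-3]$, vanish outside $[-3,\omega-2]$, and be continuous and linear on the two remaining intervals. Then $\sum_{k\in\mathbb Z}\chi(x+k\omega)=1$. Define $G_\omega(x)=\sum_k(\chi g)(x+k\omega)$. This function is bounded by $C\|v\|$ and equals $g$ on $[-2,2]$.

For $0<x<\omega$, only $k=-1$ and $k=0$ contribute to $G_\omega(x)$ or $G_\omega(x+D)$. In particular, $\Delta_D\chi(x-\omega)=-\Delta_D\chi(x)$. Hence
\[
\Delta_DG_\omega(x)=\sum_{k=-1}^0\chi(x+k\omega+D)\,\Delta_Dg(x+k\omega)+\Delta_D\chi(x)\,\Delta_\omega g(x-\omega).
\]
Since $|\Delta_D\chi|\le|D|$, Parseval's identity yields
\[
2\omega\sum_lw(2\pi l/\omega)|G_{\omega,l}|^2=E\int_0^\omega(\Delta_DG_\omega)^2
\le CE\|\Delta_Dg\|_{L^2(J)}^2+C\sigma^2\|\Delta_\omega g\|_{L^2[-40,40]}^2 .
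\]
Integrate with respect to $\nu$, and use \eqref{eq:step1} and \eqref{eq:step2}.
\end{proof}

\begin{lemma}\label{lem:V}
For $j=1,2$ and every power of two $T$, $\|V_T\|_{(j)}\le C\{H_j(T)/n+T^{-2s-2}\}$.
\end{lemma}
\begin{proof}
We may assume $T\ge2$ and $H_j(T)<\infty$, so that $\Var(S)>0$. Given $v$, take $b$ and $G_\omega$ from Lemma \ref{lem:per}, and put $g(x)=v_f(x)-bx$ and $P=\Pi g$. Since $v_f-\Pi v_f=g-P$,
\[
(v_f-\Pi v_f)\mathbf 1_{[-100,100]}=G_\omega-P+R_\omega ,
\]
where $R_\omega=0$ on $[-2,2]$ and $|R_\omega(x)|\le C\|v\|(1+|x|)$. We have $\kappa_T*P=P$. The rapid decay of $\kappa'$ gives $|(\kappa_T*R_\omega)'|\le CT^{-s-1}\|v\|$ on $I$.

For $\psi\in L^2(I)$, put $\psi_0=\psi-\Pi\psi$, $\hat\psi_0(t)=\int_I\psi_0(x)e^{itx}dx$ and $\mathcal A\psi(x)=\int_{-1}^x\psi_0$. The operator $\mathcal A$ is Hilbert--Schmidt, and $\mathcal A\psi$ vanishes at $\pm1$. Write $t_l=2\pi l/\omega$. The function $\psi_0$ is orthogonal to $P$ and to constants. Integrating the remainder term by parts, we get
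\begin{equation}\label{eq:func}
|\ip{L_Tv}{\psi}|\le\sum_{0<|t_l|<T}|G_{\omega,l}|\,|\hat\psi_0(t_l)|+CT^{-s-1}\|v\|\,\|\mathcal A\psi\| .
\end{equation}

Define a positive operator $B_\omega$, which does not depend on $v$, by
\[
\ip{B_\omega\psi}{\psi}=\sum_{0<|t_l|<T}|\hat\psi_0(t_l)|^2/w(t_l).
\]
The map $\psi\mapsto(\hat\psi_0(t_l))_l$ has norm at most $\sqrt\omega$ by Parseval's identity. Each unit interval contains at most seven of the $t_l$. If $0<|t_l|<1$, then $|t_l|>1/8$, and $w(2t)\le4w(t)$ gives $w(t_l)\ge\lambda_1/64$. It follows that $\|B_\omega\|_{(j)}\le CH_j(T)$. The same bound holds for $B=\int B_\omega\,\nu(d\omega)$.

Integrate \eqref{eq:func} with respect to $\nu$. The Cauchy--Schwarz inequality and Lemma \ref{lem:per} give
\[
\ip{L_Tv}{\psi}^2\le CQ(v)\ip{B\psi}{\psi}+CT^{-2s-2}\|v\|^2\|\mathcal A\psi\|^2 .
\]
Finally, $\ip{V_T\psi}{\psi}=\sup_{v\ne0}\ip{L_Tv}{\psi}^2/\{\|v\|^2+nQ(v)\}$. Thus $V_T\preceq CB/n+CT^{-2s-2}\mathcal A^*\mathcal A$, which proves the lemma.
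\end{proof}

\subsection{Upper bounds in Theorems \ref{thm:est} and \ref{thm:test}}
\emph{Estimation.} The cutoff $\hat T$ is $\mathcal D$-measurable. Lemma \ref{lem:cond}, \eqref{eq:bias} and the definition of $\hat T$ give
\[
E(|\hat f-f|_r^2\mid\mathcal D)\le C\Lambda(\hat T^{-2s}+\tr\hat V_{\hat T})\le C\Lambda(T_1^{-2s}+\tr\hat V_{T_1}).
\]
By Lemmas \ref{lem:pop} and \ref{lem:V}, the expectation is at most $CT_1^{-2s}$. By \eqref{eq:Tj}, this is at most $C\rho_1$.

\emph{Type I error.} We apply the lemmas to each subsample, whose size is at least $n/3$. Under $H_0$, $L_Tv_0=0$. The two fits are conditionally independent, so Lemma \ref{lem:cond} gives
\[
E\big(\ip{\hat f_T^{(1)}}{\hat f_T^{(2)}}^2\mid\mathcal D\big)\le C\Lambda^{(1)}\Lambda^{(2)}\tr(\hat V_T^{(1)}\hat V_T^{(2)}).
\]
Admissibility is $\mathcal D$-measurable. Markov's inequality and a union bound over admissible $T$ show that the rejection probability is at most $CC_1/C_2^2$.

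\emph{Power.} Put $T=T_2$. If $T=1$, the alternative in part (i) is empty for large $C$, by (A3) and \eqref{eq:Tj}. Otherwise, independence and Lemmas \ref{lem:pop} and \ref{lem:V} bound the mean of the sum defining admissibility by
\[
C\sum_{T'=2,4,\ldots,T}(T')^{4s}\|V_{T'}\|_{(2)}^2\le C\sum_{T'=2,4,\ldots,T}\{(T'/T)^{4s}+(T')^{-4}\}\le C .
\]
Choose $C_1$ so that $T$ is admissible with probability at least $1-\alpha/2$. Then choose $C_2$ so that the type I error is at most $\alpha$. With $f_T=L_Tv_0$,
\[
\ip{\hat f_T^{(1)}}{\hat f_T^{(2)}}=\|f_T\|^2+\ip{f_T}{\xi_T^{(1)}+\xi_T^{(2)}}+\ip{\xi_T^{(1)}}{\xi_T^{(2)}} .
\]
We have $E(\xi_T\otimes\xi_T)\preceq CV_T$ and $\|V_T\|_{(2)}\le CT^{-2s}$. The last two terms therefore have second moments at most $CT^{-2s}\|f_T\|^2$ and $CT^{-4s}$, respectively. Also $\|f_T\|\ge|f|_r-CT^{-s}$ by \eqref{eq:bias}. If $|f|_r^2$ exceeds a large enough multiple of $T^{-2s}$, Markov's inequality shows that the statistic exceeds $C_2T^{-2s}$ with probability at least $1-\alpha/2$. Together with \eqref{eq:Tj}, this proves Theorem \ref{thm:test}(i). \qed

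\subsection{Lower bounds in Theorems \ref{thm:est} and \ref{thm:test}}
We use Ingham's inequalities \cite{Ing} for a finite sum $F(x)=\sum_lc_le^{iu_lx}$ with real $u_l$. If the $u_l$ are at least $4$ apart, then $\int_I|F|^2\ge c\sum|c_l|^2$. If they are at least $2$ apart, then the integral of $|F|^2$ over any unit interval is at most $C\sum|c_l|^2$. Both constants are absolute.

Fix $j\in\{1,2\}$ and put $T=2T_j$, so that $H_j(T)>nT^{-2s}$. For $1\le k<T$, choose $t_k\in[k,k+1]$ with $w(t_k)=\lambda_k$. Let $a>0$ be a small constant.

Suppose first that all these $\lambda_k$ are positive. Divide the indices into at most eight classes: the singletons $\{1\},\{2\},\{3\}$, and the residue classes modulo five among $k\ge4$. Some class $\mathcal K$ has $\sum_{k\in\mathcal K}\lambda_k^{-j}\ge H_j(T)^j/8$. Define $\theta_k>0$ by
\[
\theta_k^2=aT^{-2s}\lambda_k^{-j}\Big/\sum_{l\in\mathcal K}\lambda_l^{-j},\qquad k\in\mathcal K .
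\]
If instead some $\lambda_k=0$, take $\mathcal K=\{k\}$ and $\theta_k^2=aT^{-2s}$. In both cases $\sum\theta_k^2=aT^{-2s}$, and
\begin{equation}\label{eq:small}
\max_k n\theta_k^2\lambda_k\le8a\quad\text{if }j=1,\qquad\qquad\sum_k(n\theta_k^2\lambda_k)^2\le8a^2\quad\text{if }j=2 .
\end{equation}

For $\epsilon\in\{-1,1\}^{\mathcal K}$, take $\gamma=0$, an independent standard normal $e$, and
\[
f_\epsilon(x)=\sum_{k\in\mathcal K}\epsilon_k\theta_k\cos(t_kx),\qquad h_\epsilon(u)=-Ef_\epsilon(u+S).
\]
As $t_k\le T$, Ingham's upper bound gives $\|f_\epsilon\|^2_{H^s[-102,102]}\le Ca$. The function $-h_\epsilon$ is an average of translates of $f_\epsilon$, so (A3) holds for small $a$. Moreover, for real $c_k$,
\begin{equation}\label{eq:riesz}
\Big|\sum_{k\in\mathcal K}c_k\cos(t_k\,\cdot)\Big|_r^2\ge c\sum_{k\in\mathcal K}c_k^2 .
\end{equation}
Indeed, the sum is even, so its projection under $\Pi$ is constant. When all indices are at least four, apply Ingham's lower bound to the frequencies $0$ and $\pm t_k$. For the other three classes, use compactness of $[1,4]$.

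The regression function of $Y$ on $(Z,\delta)$ is
\[
\mu_\epsilon=\sum_k\epsilon_k\theta_k\phi_k,\qquad \phi_k=\operatorname{Re}\{e^{it_k\delta}(e^{it_kS}-Ee^{it_kS})\}.
\]
Here $|\phi_k|\le2$ and $E\phi_k^2\le\lambda_k$. Condition on $S$, apply Ingham's upper bound on each unit interval, and sum using the bound on $p$. This gives
\begin{equation}\label{eq:bessel}
E\Big(\sum_kc_k\phi_k\Big)^2\le C\sum_kc_k^2\lambda_k .
\end{equation}

\emph{Estimation ($j=1$).} We use Assouad's argument \cite{Tsy}. Two sign vectors differing only at $k$ give sample distributions with Kullback--Leibler divergence at most $2n\theta_k^2\lambda_k\le16a$. For $a\le1/32$, Pinsker's inequality shows that any estimate of $\epsilon_k$ is wrong with probability at least $1/4$ under uniform signs. Given $\tilde f$, let $\tilde\epsilon$ minimize $|\tilde f-f_{\tilde\epsilon}|_r$. By \eqref{eq:riesz},
\[
4|\tilde f-f_\epsilon|_r^2\ge|f_{\tilde\epsilon}-f_\epsilon|_r^2\ge c\sum_k\theta_k^2\mathbf 1\{\tilde\epsilon_k\ne\epsilon_k\}.
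\]
The average risk is thus at least $caT^{-2s}$. By \eqref{eq:Tj}, this completes the proof of Theorem \ref{thm:est}.

\emph{Testing ($j=2$).} We use the second moment method \cite{IS}. Compare the uniform mixture over $\epsilon$ with the null distribution $f=h=0$. Their chi-square divergence satisfies
\[
1+\chi^2=E_{\epsilon,\epsilon'}\big(Ee^{\mu_\epsilon\mu_{\epsilon'}}\big)^n ,
\]
where $\epsilon$ and $\epsilon'$ are independent. For small $a$ we have $\mu_\epsilon^2\le4aT^{1-2s}\le1$. By \eqref{eq:small} and \eqref{eq:bessel}, $nE\mu_\epsilon^2\le Ca\sqrt T$. Hence $nE(\mu_\epsilon^2\mu_{\epsilon'}^2)\le Ca^2T^{3/2-2s}\le Ca^2$.

Write $nE(\mu_\epsilon\mu_{\epsilon'})=\epsilon^T\Sigma\epsilon'$, where $\Sigma_{kl}=n\theta_k\theta_lE(\phi_k\phi_l)$. By \eqref{eq:bessel}, $0\preceq\Sigma\preceq C\operatorname{diag}(n\theta_k^2\lambda_k)$, so $\|\Sigma\|_{(2)}^2\le Ca^2$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
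\[
1+\chi^2\le e^{Ca^2}E_{\epsilon,\epsilon'}e^{\epsilon^T\Sigma\epsilon'}\le e^{Ca^2}\det(\Id-\Sigma^2)^{-1/2}\le e^{C'a^2}.
\]
The middle step replaces each sign vector by a standard normal vector, using $\cosh y\le e^{y^2/2}$. For small $a$, the total variation distance is less than $1-2\alpha$. Every $f_\epsilon$ has $|f_\epsilon|_r^2\ge caT^{-2s}$ by \eqref{eq:riesz}. Together with \eqref{eq:Tj}, this proves Theorem \ref{thm:test}(ii). \qed

\subsection{Proofs of Theorems \ref{thm:var} and \ref{thm:weak}}
Constants may now depend on the law of $Z$ and on $\eta$. By (A1), $\tau\le2$. The vector $Z-Z'$ has bounded integer entries and equals each unit vector with positive probability. Therefore
\[
w(t)=E\{1-\cos(t\beta^T(Z-Z'))\}\asymp\max_i\dist(t\beta_i/2\pi,\mathbb Z)^2 .
\]
Write $t\tau/2\pi=l+y$ with $l$ an integer and $|y|\le1/2$. Since $|\eta_i|\le1$, this gives $w(t)\asymp y^2+\zeta_l^2$, where $\zeta_0=0$. We claim that for $T\ge2$,
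\begin{equation}\label{eq:H}
c\Big(\tau^{-2j}+T+\sum_{1\le l<\tau T/2\pi}\zeta_l^{-2j}\Big)\le H_j(T)^j\le C\Big(\tau^{-2j}+\frac1\tau\sum_{1\le l\le\tau T}\zeta_l^{-2j}\Big).
\end{equation}
For the lower bound, use $\lambda_1\le C\tau^2$ and $\lambda_k\le1$, and note that the points $2\pi l/\tau$, $l\ge1$, lie in different intervals $[k,k+1)$ with $k\ge1$. For the upper bound, assign to each $k$ the integer $l$ belonging to a minimizer of $w$ on $[k,k+1]$. If $l=0$, then $\lambda_k\ge c\tau^2k^2$. Each $l\ge1$ that occurs satisfies $l\le\tau T$ and is assigned to at most $C/\tau$ indices, all with $\lambda_k\ge c\zeta_l^2$. This proves \eqref{eq:H}.

If $\tau<1/2$, take $T=\lceil1/\tau\rceil-1$, for which the last sum in \eqref{eq:H} is empty. If $\tau\ge1/2$, use $\rho_j\le1$. Combined with the lower bound in \eqref{eq:H}, this yields
\[
c\min\{1,(n\tau^2)^{-1}\}\le\rho_j\le C\min\{1,(n\tau^2)^{-1}+\tau^{2s}\},
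\]
which proves Theorem \ref{thm:weak}(i). If $m=1$, then $H_j(T)=\infty$ for $T>2\pi/\tau$, so also $\rho_j\ge c\tau^{2s}$. This proves Theorem \ref{thm:weak}(ii) and the first row of Table \ref{tab}.

Now let $d=m-1\ge1$. For an integer $L\ge2$, arrange $\zeta_1,\ldots,\zeta_L$ in increasing order as $\zeta_{(1)}\le\cdots\le\zeta_{(L)}$. For $1\le i\le L$,
\begin{equation}\label{eq:order}
\tfrac12\min_{1\le l\le L/i}\zeta_l\le\zeta_{(i)}\le2(i/L)^{1/d}.
\end{equation}
For the left inequality, consider zero and the $i$ indices with the smallest $\zeta_l$. Two of these $i+1$ integers differ by some $l\le L/i$, and then $\zeta_l\le2\zeta_{(i)}$. For the right inequality, use Dirichlet's box argument with $q=\lfloor(L/i)^{1/d}\rfloor$. One of the $q^d$ cubes of side $1/q$ contains $i+1$ of the points $l\eta$ modulo $\mathbb Z^d$, $0\le l\le L$. Subtracting the smallest of their indices gives $i$ values of $l\in[1,L]$ with $\zeta_l\le1/q$.

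It follows that, for every $\eta$,
\begin{equation}\label{eq:sum}
\sum_{l=1}^L\zeta_l^{-2j}\ge c\sum_{i=1}^L(L/i)^{2j/d}\asymp
\begin{cases}L^{2j/d},&d<2j,\\ L\log L,&d=2j,\\ L,&d>2j.\end{cases}
\end{equation}
For fixed $\tau$ and large $T$, \eqref{eq:H} then bounds $H_j(T)$ below by a multiple of $T^{2/d}$, $(T\log T)^{1/j}$ or $T^{1/j}$, respectively. Optimizing in \eqref{eq:rho} gives the orders
\[
n^{-sd/(sd+1)},\qquad\{(\log n)^{1/j}/n\}^{2sj/(2sj+1)},\qquad n^{-2sj/(2sj+1)} .
\]
These are the entries of Table \ref{tab}, which proves Theorem \ref{thm:var}(i).

If $\eta$ is badly approximable, the left side of \eqref{eq:order} is at least $c(i/L)^{1/d}$. The inequality in \eqref{eq:sum} can then be reversed up to a constant, and \eqref{eq:H} gives matching upper bounds. For $\eta$ uniform on $[-1,1]^d$, we have $P(\zeta_l\le y)\le(2y)^d$. By the Borel--Cantelli lemma, almost every $\eta$ therefore satisfies
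\begin{equation}\label{eq:BC}
\zeta_l\ge c\{l\log^2(l+1)\}^{-1/d}\qquad\text{for all }l\ge1 .
\end{equation}
For such $\eta$, \eqref{eq:order} reverses \eqref{eq:sum} up to a power of $\log L$. This proves Theorem \ref{thm:var}(ii).

Finally, suppose $d>2j$, that is, $m\ge2j+2$. Choose $a$ with $1/d<a<1/(2j)$. For almost every $\eta$, \eqref{eq:BC} gives $\zeta_l\ge cl^{-a}$, and \eqref{eq:order} gives
\[
\sum_{l=1}^L\zeta_l^{-2j}\le C\sum_{i=1}^L(L/i)^{2ja}\le CL .
\]
By \eqref{eq:H}, $H_j(T)\asymp\tau^{-2}+T^{1/j}$ uniformly in $\tau$ and $T\ge2$. Substitution in \eqref{eq:rho} proves Theorem \ref{thm:weak}(iii). Fixing $\tau$ gives Theorem \ref{thm:var}(iii). \qed

\end{document}
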